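\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lr}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{On the converse of the second moment method for signal detection in Gaussian noise.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the detection of an unknown element of an arbitrary set $S\subset\R^N$ in white Gaussian noise of known variance. It is classical that no consistent test exists if some prior on $S$ keeps the second-order moment of the likelihood ratio bounded. We prove the converse up to a factor $2$ (3 dB): if $M$ is the smallest second-order moment at signal-to-noise ratio $t$, then at signal-to-noise ratio $\kappa t$, $\kappa>2$, the minimax sum of the two error probabilities is at most $M^{-(1-2/\kappa)}$. The constant $2$ is optimal. When $S$ is an orbit of a compact group of isometries, as for a spiked matrix or tensor of any rank, $M$ is the moment computed with the Haar prior. The bound follows from a sharp comparison between the R\'enyi divergences of all orders. We also give a version for a prescribed prior, which has to be reweighted, and a version for Poisson counts with bounded intensity ratios.
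\end{abstract}

\section{Introduction}

Many detection problems ask whether an observation is pure Gaussian noise, or noise plus a signal about which one only knows that it belongs to a set $S$. The set may consist of low rank matrices, of sparse vectors, of smooth functions, or of the indicators of a family of subgraphs. The standard way to show that detection is impossible is the \emph{second moment method}: one chooses a prior on $S$ and checks that the second-order moment of the likelihood ratio stays bounded. It goes back to Burnashev and Ingster (see \cite{burnashev,ingster}), and it has been applied to sparse and smooth signals \cite{baraud}, to combinatorial classes \cite{abdl}, to submatrices \cite{butucea,knight} and to spiked matrices and tensors \cite{mrz,banks,pwbm}. Its appeal is that it only involves the scalar product of two independent copies of the signal.

Chevreuil and Loubaton \cite{cl-matrix} use it for a matrix $\mathbf{X}_0$ of fixed rank, multiplied on both sides by Haar unitary matrices. They find that the moment is bounded up to the point where the largest singular value gives a consistent test. They also point out that the criterion works in one direction only: an unbounded moment does not provide a test. For tensors \cite{cl-tensor}, they accordingly obtain a condition for non-detectability and leave the existence of tests aside. The moment can indeed diverge too early. Gaps of a factor $\sqrt2$ in amplitude appear in \cite{banks}, and such gaps are closed in \cite{pwb} by conditioning on the noise. The exact thresholds of \cite{jlm,chl} for symmetric tensors rest on spin glass theory. In all these works, the quality of the second moment bound is assessed model by model, through the construction of a suitable test or the computation of a free energy.

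In this paper we show that the method never loses more than a factor $2$ in signal-to-noise ratio (SNR), that is $\sqrt2$ in amplitude, provided the best prior is used. Nothing is assumed on $S$, the bound is non-asymptotic, and the factor cannot be reduced. The minimax detection threshold of every such problem is thus given, within 3 dB, by the minimum of an explicit quadratic form. For a signal known up to a compact group of isometries, the best prior is the Haar prior, so that the very quantity studied in \cite{cl-matrix,cl-tensor} also proves that consistent tests exist. We are not aware of an earlier converse valid for general sets or general orbits.

We then treat a prescribed prior, and Poisson counts with bounded intensity ratios. Two consequences outside testing are also given. One is an exponential integrability condition that every absolutely continuous random translation of a Gaussian sequence must satisfy. The other is that the cutoff rate of a compact constellation on the Gaussian channel is within 3 dB of its capacity.

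The proof is short and combines two known ideas. The first is Gross's differentiation of a norm along a curve of exponents \cite{gross}, used for R\'enyi divergences in {\it e.g.} \cite{vempala}. Applied under the null hypothesis, it gives Nelson's hypercontractivity \cite{nelson}, which bounds the moment of order $2$ by the moment of order $\alpha\in(1,2)$ at the price of a factor $1/(\alpha-1)$ in SNR. This does not reach the orders $\alpha<1$, which are the ones that govern the error probabilities. We apply the logarithmic Sobolev inequality under the \emph{alternative} instead. The alternative is a mixture, and this creates an extra term. The second idea is the equalizing property of optimal priors, familiar from the optimization of Gallager's exponent \cite{gallager}. We observe that it makes the extra term vanish.

\section{Model, notation, background}

The space $\R^N$ has its usual scalar product and norm. Let $S\subset\R^N$ be non-empty, let $t>0$ be the SNR and let $\mathbf{Z}\sim\mathcal{N}(0,\mathbf{I}_N)$. We test
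\[
\mathcal{H}_0:\ \mathbf{Y}=\mathbf{Z}\qquad\text{versus}\qquad \mathcal{H}_1:\ \mathbf{Y}=\sqrt t\,\x+\mathbf{Z}\ \text{ for some }\x\in S .
\]
The corresponding expectations are $\E_0$ and $\E_\x$. The minimax risk is
\[
R(S,t)=\inf_{\phi}\Big(\E_0[\phi]+\sup_{\x\in S}\E_\x[1-\phi]\Big),
\]
where $\phi$ runs over the measurable functions from $\R^N$ to $[0,1]$. For a sequence of sets $S_n$, in spaces of any dimensions, consistent tests exist when $R(S_n,t)\to0$. No test beats a random guess when $R(S_n,t)\to1$.

A prior is a probability measure $\mu$ on $\R^N$. Its likelihood ratio and its Bayes risk (the smallest sum of the two error probabilities when $\x\sim\mu$) are
\[
\Lr_{\mu,t}(\y)=\int\exp\Big(\sqrt t\langle\x,\y\rangle-\frac t2\|\x\|^2\Big)d\mu(\x),\qquad r(\mu,t)=\E_0\big[\min(1,\Lr_{\mu,t})\big].
\]
We write $\Lr$ when no confusion is possible. The set of priors whose support is a compact subset of $S$ is denoted by $\mathcal{P}(S)$.

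Two classical results are needed. The first is the minimax theorem of Kraft and Le Cam \cite{kraft}. For a dominated family of distributions, it states that the minimax risk is the supremum of the Bayes risks of the finitely supported priors. Since $R(S,t)\geq r(\mu,t)$ for every $\mu\in\mathcal{P}(S)$, it gives
\begin{equation}
R(S,t)=\sup_{\mu\in\mathcal{P}(S)}r(\mu,t).\label{eq:minimax}
\end{equation}
The second is the logarithmic Sobolev inequality \cite{gross}. For $F>0$, set $\Ent_\x(F)=\E_\x[F\log F]-\E_\x[F]\log\E_\x[F]$. If $\log F$ is smooth with a bounded gradient, then for every $\x$
\begin{equation}
\Ent_\x(F)\leq\frac12\,\E_\x\big[F\,\|\nabla\log F\|^2\big].\label{eq:lsi}
\end{equation}

\section{Expression of the moments of the likelihood ratio}

A Gaussian integration shows that, for two priors $\mu$ and $\nu$,
\begin{equation}
\E_0[\Lr_{\mu,t}\Lr_{\nu,t}]=\iint e^{t\langle\x,\x'\rangle}d\mu(\x)\,d\nu(\x').\label{eq:bilinear}
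\end{equation}
We set $M(\mu,t)=\E_0[\Lr_{\mu,t}^2]$ and
\[
M(S,t)=\inf_{\mu\in\mathcal{P}(S)}\iint e^{t\langle\x,\x'\rangle}d\mu(\x)\,d\mu(\x').
\]
The second moment method consists in the bounds
\begin{equation}
r(\mu,t)\geq\frac1{1+M(\mu,t)},\qquad r(\mu,t)\geq1-\frac12\sqrt{M(\mu,t)-1}.\label{eq:classical}
\end{equation}
The first follows from $r\geq\E_0[\Lr/(1+\Lr)]$ and Jensen's inequality under the law of density $\Lr$. The second follows from $1-r=\frac12\E_0|\Lr-1|$. By \eqref{eq:minimax}, the same bounds relate $R(S,t)$ and $M(S,t)$.

The moments of the other orders are encoded in the R\'enyi divergences
\[
D_\alpha(\mu,t)=\frac1{\alpha-1}\log\E_0[\Lr_{\mu,t}^\alpha]\quad(\alpha>0,\ \alpha\neq1),\qquad D_1(\mu,t)=\E_0[\Lr_{\mu,t}\log\Lr_{\mu,t}].
\]
They are non-negative and non-decreasing in $\alpha$ \cite{vanerven}. We set
\[
D_\alpha(S,t)=\inf_{\mu\in\mathcal{P}(S)}D_\alpha(\mu,t),
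\]
so that $D_2(S,t)=\log M(S,t)$. For an orbit, no optimization is needed.

\begin{lem}\label{lem:orbit}
Let $G$ be a compact group of orthogonal matrices, let $S=\{g\x_0:g\in G\}$, and let $\mu_G$ be the law of $g\x_0$ for $g$ Haar distributed. Then $D_\alpha(S,t)=D_\alpha(\mu_G,t)$ for all $\alpha>0$. In particular,
\[
M(S,t)=\E\big[\exp(t\langle\x_0,g\x_0\rangle)\big].
\]
Moreover $R(S,t)=r(\mu_G,t)$, and the test which rejects $\mathcal{H}_0$ when $\Lr_{\mu_G,t}>1$ is minimax.
\end{lem}
\begin{proof}
For every $\mu\in\mathcal{P}(S)$ we have $\Lr_{\mu_G,t}(\y)=\int\Lr_{\mu,t}(g^{-1}\y)\,dg$. The law of $\mathbf{Z}$ is invariant, so Jensen's inequality gives $\E_0[f(\Lr_{\mu_G,t})]\leq\E_0[f(\Lr_{\mu,t})]$ for the convex functions $f(u)=u^\alpha/(\alpha-1)$ and $f(u)=u\log u$. This proves the first claim. The test is the Bayes test of $\mu_G$. It is invariant, hence it has the same power at all the points of $S$, and it is therefore minimax.
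\end{proof}

\section{Results}

Our main result is the following converse of \eqref{eq:classical}.

\begin{thm}\label{thm:main}
For every non-empty $S\subset\R^N$, every $t>0$ and every $\kappa>2$,
\begin{equation}
R(S,\kappa t)\leq M(S,t)^{-(1-2/\kappa)}.\label{eq:main}
\end{equation}
Consequently, for any sequence of sets $S_n$ and any $\kappa>2$:
\begin{enumerate}
\item if $M(S_n,t)\to\infty$, then consistent tests exist at SNR $\kappa t$;
\item if no test beats a random guess at SNR $\kappa t$, then $M(S_n,t)\to1$.
\end{enumerate}
Both implications are false in general for each $\kappa<2$, even for orbits of finite groups.
\end{thm}

The theorem does not locate the threshold inside the 3 dB interval, and it makes no claim on the computational cost of the tests. It is a consequence of a more general fact: lowering the order of the divergence can always be compensated by raising the SNR in the same proportion.

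\begin{thm}\label{thm:renyi}
For every non-empty $S\subset\R^N$, every $t>0$ and all $0<\alpha\leq\beta$,
\begin{equation}
D_\alpha(S,t)\leq D_\beta(S,t)\leq D_\alpha\Big(S,\frac\beta\alpha\,t\Big).\label{eq:renyi}
\end{equation}
\end{thm}

The right inequality is an equality for $S=\{\x\}$, where $D_\alpha=\alpha t\|\x\|^2/2$. Given a sequence $S_n$, define in $[0,\infty]$ the thresholds
\[
t_c=\inf\{t:R(S_n,t)\to0\},\qquad t_\beta=\inf\{t:D_\beta(S_n,t)\to\infty\}.
\]

\begin{cor}\label{cor:thresholds}
For every $\beta\geq1$, $t_\beta\leq t_c\leq\beta\,t_\beta$. In particular,
\[
t_2\leq t_c\leq2t_2\qquad\text{and}\qquad t_c=t_1=\lim_{\beta\downarrow1}t_\beta .
\]
\end{cor}

Thus the Kullback-Leibler divergence, or the moments of order close to $1$, always give the exact threshold once they are minimized over the prior.

This minimization cannot be dropped. If $\mu=\frac12(\delta_{\mathbf 0}+\delta_\x)$ and $\|\x\|\to\infty$, then $M(\mu,t)\to\infty$ whereas $r(\mu,t)\geq\frac12$, for all $t$. When the prior is prescribed, the usual remedy is to condition the signal on a well-chosen event (see {\it e.g.} \cite{pwbm}). For $0<\delta<1$, we allow all the reweightings with a density at most $1/\delta$, and set
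\[
M_\delta(\mu,t)=\inf\{M(\nu,t):\ \nu\text{ is a prior and }\delta\nu\leq\mu\}.
\]
This remedy is always sufficient, again within 3 dB.

\begin{thm}\label{thm:prior}
For every prior $\mu$ on $\R^N$, and all $t>0$, $0<\delta<1$, $\kappa>2$,
\[
r(\mu,t)\geq\frac{\delta}{1+M_\delta(\mu,t)}\qquad\text{and}\qquad r(\mu,\kappa t)\leq\delta+M_\delta(\mu,t)^{-(1-2/\kappa)}.
\]
\end{thm}

The second moment method is also the usual tool for goodness-of-fit problems on a finite alphabet (see {\it e.g.} \cite{paninski}). In their Poisson form, weights $p_1,\ldots,p_N>0$ are given and one observes independent Poisson counts $Y_1,\ldots,Y_N$. Their means are $tp_j$ under $\mathcal{H}_0$, and $tp_jx_j$ for some $\x\in S$ under $\mathcal{H}_1$. Here $t$ is the sample size. We define $R$, $r$, $M$ and $D_\alpha$ as before; now
\[
M(\mu,t)=\iint\exp\Big(t\sum_jp_j(x_j-1)(x_j'-1)\Big)d\mu(\x)\,d\mu(\x').
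\]
Set $d_\alpha(b)=\big(b^\alpha-1-\alpha(b-1)\big)/(\alpha-1)$, extended by continuity at $\alpha=1$.

\begin{thm}\label{thm:poisson}
In the Poisson model, let $B>1$ and let $S\subset[0,B]^N$ be non-empty. For $t>0$ and $0<\alpha<1$,
\[
R\Big(S,\frac{d_2(B)}{d_\alpha(B)}\,t\Big)\leq M(S,t)^{-(1-\alpha)}.
\]
For fixed $B$, the two implications of Theorem \ref{thm:main} therefore hold for every
\[
\kappa>\kappa_B=\frac{(B-1)^2}{B\log B-B+1}.
\]
They are false in general for each $\kappa<\kappa_B$.
\end{thm}

Theorem \ref{thm:poisson} is proved in the Appendix. We now start the proof of Theorem \ref{thm:renyi}. Only the right inequality needs an argument. As $D_\alpha(S,t)$ is the infimum of $D_\alpha(K,t)$ over the compact sets $K\subset S$, we may assume that $S$ is compact. Then $\mathcal{P}(S)$ is compact for the weak topology. If $\|\x\|\leq a$ on $S$, we have, uniformly in $\mu\in\mathcal{P}(S)$,
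\begin{equation}
|\log\Lr_{\mu,t}(\y)|\leq\sqrt t\,a\|\y\|+ta^2/2 .\label{eq:domination}
\end{equation}
This bound and the boundedness of $S$ justify all the differentiations under $\E_0$ below. Set $\Phi=\Phi(\alpha,t,\mu)=\E_0[\Lr_{\mu,t}^\alpha]$. By dominated convergence, $\Phi$ and $\partial_\alpha\Phi$ are jointly continuous. Since $\Phi(1,t,\mu)=1$,
\[
D_\alpha(\mu,t)=\int_0^1(\partial_\alpha\log\Phi)\big(1+v(\alpha-1),t,\mu\big)\,dv
\]
is jointly continuous in $(\alpha,t,\mu)$, including at $\alpha=1$.

Let $\alpha\neq1$ and define
\[
h(\x)=\E_\x[\Lr^{\alpha-1}],\qquad\text{so that}\qquad\int h\,d\mu=\Phi .
\]
Differentiating $D_\alpha$ at fixed $\mu$ and $t$, we get
\begin{equation}
(\alpha-1)^2\,\Phi\,\partial_\alpha D_\alpha(\mu,t)=\E_0\big[\Lr^\alpha\log\Lr^{\alpha-1}\big]-\Phi\log\Phi=E_1+E_2,\label{eq:split}
\end{equation}
where
\[
E_1=\int\Ent_\x(\Lr^{\alpha-1})\,d\mu(\x),\qquad E_2=\int h\log h\,d\mu-\Phi\log\Phi .
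\]
The term $E_1$ is due to the noise and the term $E_2$ to the randomness of the signal. We show that $E_1$ is controlled by $\partial_tD_\alpha$, and that $E_2=0$ for an optimal prior.

\section{The $E_1$ term: the logarithmic Sobolev inequality}

\begin{lem}\label{lem:E1}
For every $\mu\in\mathcal{P}(S)$ and every $\alpha>0$, $\alpha\neq1$,
\[
E_1\leq(\alpha-1)^2\,\Phi\;\frac t\alpha\,\partial_tD_\alpha(\mu,t).
\]
\end{lem}
\begin{proof}
Write $\Lr(\y)=u(t,\sqrt t\,\y)$ with $u(t,\mathbf b)=\int e^{\langle\x,\mathbf b\rangle-t\|\x\|^2/2}d\mu(\x)$. Let $\mathbf m(\y)=(\nabla\log u)(t,\sqrt t\,\y)$. This is the posterior mean of the signal, so $\|\mathbf m\|\leq a$. We have $\partial_tu+\frac12\Delta u=0$, hence
\[
\Big(\partial_t+\frac12\Delta\Big)u^\alpha=\frac{\alpha(\alpha-1)}2\,u^\alpha\,\|\nabla\log u\|^2 .
\]
As $\Phi=\E[u(t,\sqrt t\,\mathbf{Z})^\alpha]$, a Gaussian integration by parts gives $\partial_t\Phi=\frac{\alpha(\alpha-1)}2\E_0[\Lr^\alpha\|\mathbf m\|^2]$. In other words,
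\begin{equation}
\partial_tD_\alpha(\mu,t)=\frac\alpha{2\Phi}\,\E_0\big[\Lr^\alpha\|\mathbf m\|^2\big].\label{eq:dt}
\end{equation}
On the other hand, $\nabla\log\Lr^{\alpha-1}=(\alpha-1)\sqrt t\,\mathbf m$. We apply \eqref{eq:lsi} for each $\x$ and integrate with respect to $\mu$:
\[
E_1\leq\frac{(\alpha-1)^2t}2\int\E_\x\big[\Lr^{\alpha-1}\|\mathbf m\|^2\big]d\mu(\x)=\frac{(\alpha-1)^2t}2\,\E_0\big[\Lr^\alpha\|\mathbf m\|^2\big].
\]
Comparing with \eqref{eq:dt} gives the result.
\end{proof}

\section{The $E_2$ term: optimal priors}

\subsection{The term vanishes at the optimum}

\begin{lem}\label{lem:E2}
Let $\alpha>0$, $\alpha\neq1$, and let $\mu$ minimize $D_\alpha(\cdot,t)$ over $\mathcal{P}(S)$. Then
\begin{equation}
\frac{h(\x)-\Phi}{\alpha-1}\geq0\qquad\text{for all }\x\in S,\label{eq:kkt}
\end{equation}
with equality $\mu$-almost everywhere. Hence $E_2=0$.
\end{lem}
\begin{proof}
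Fix $\x\in S$. The prior $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\delta_\x$ has likelihood ratio $(1-\epsilon)\Lr+\epsilon\Lr_{\delta_\x,t}$. The right derivative of $D_\alpha(\mu_\epsilon,t)$ at $\epsilon=0$ is thus
\[
\frac{\alpha}{(\alpha-1)\Phi}\,\E_0\big[\Lr^{\alpha-1}(\Lr_{\delta_\x,t}-\Lr)\big]=\frac\alpha\Phi\cdot\frac{h(\x)-\Phi}{\alpha-1}.
\]
It is non-negative by minimality, which is \eqref{eq:kkt}. The left side of \eqref{eq:kkt} has integral zero with respect to $\mu$. Therefore $h=\Phi$ almost everywhere, and $E_2=0$.
\end{proof}

For the Haar prior on an orbit, this can be seen directly: $\Lr$ is invariant, so $h$ is constant on $S$.

\subsection{End of the proof of Theorem \ref{thm:renyi}}\label{sec:envelope}

Fix $s>0$, and set
\[
f(\alpha,\mu)=D_\alpha(\mu,s/\alpha),\qquad f_*(\alpha)=\min_{\mu\in\mathcal{P}(S)}f(\alpha,\mu).
\]
The function $f$ is jointly continuous and $\mathcal{P}(S)$ is compact. Hence the minimum is attained and $f_*$ is continuous on $(0,\infty)$.

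Let $\alpha\neq1$, let $t=s/\alpha$, and let $\mu$ be a minimizer at $\alpha$. By \eqref{eq:split} and Lemmas \ref{lem:E1} and \ref{lem:E2},
\[
\partial_\alpha f(\alpha,\mu)=\partial_\alpha D_\alpha(\mu,t)-\frac t\alpha\,\partial_tD_\alpha(\mu,t)\leq0 .
\]
Since $f_*(\alpha+\epsilon)-f_*(\alpha)\leq f(\alpha+\epsilon,\mu)-f(\alpha,\mu)$, it follows that
\[
\limsup_{\epsilon\downarrow0}\frac{f_*(\alpha+\epsilon)-f_*(\alpha)}\epsilon\leq0 .
\]
A continuous function with this property at each point of an interval is non-increasing there. Thus $f_*$ is non-increasing on $(0,1)$ and on $(1,\infty)$, and by continuity on $(0,\infty)$. With $s=\beta t$, the inequality $f_*(\beta)\leq f_*(\alpha)$ is the right inequality of \eqref{eq:renyi}. \hfill$\square$

\section{From the divergences to the tests}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:thresholds}}

Let $1\leq\beta<\kappa$ and $\alpha=\beta/\kappa\in(0,1)$. We have $\min(1,u)\leq u^\alpha$ for $u\geq0$. By \eqref{eq:minimax} and Theorem \ref{thm:renyi}, for any non-empty $S$,
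\begin{equation}
R(S,\kappa t)\leq\sup_{\mu\in\mathcal{P}(S)}\E_0[\Lr_{\mu,\kappa t}^\alpha]=e^{-(1-\alpha)D_\alpha(S,\kappa t)}\leq e^{-(1-\beta/\kappa)D_\beta(S,t)}.\label{eq:general}
\end{equation}
The case $\beta=2$ is \eqref{eq:main}. The two implications follow, the second one because $M\geq1$.

The bound \eqref{eq:general} also gives $t_c\leq\beta t_\beta$. Conversely, $r(\mu,t)\geq\frac12e^{-D_1(\mu,t)}$ (Lemma 2.6 in \cite{tsybakov}). Hence $R(S,t)\geq\frac12e^{-D_\beta(S,t)}$ for $\beta\geq1$, and $t_\beta\leq t_c$. This proves Corollary \ref{cor:thresholds}.

The optimality of the constant comes from the classical example of orthogonal signals. Let $S_N=\{\sqrt{\log N}\,\mathbf e_j:1\leq j\leq N\}$, where $(\mathbf e_j)$ is the canonical basis. It is an orbit of the permutation group, and Lemma \ref{lem:orbit} gives
\[
M(S_N,t)=1+(N^t-1)/N ,
\]
which diverges for $t>1$. For the uniform prior at SNR $s$, $\Lr$ is under $\mathcal{H}_0$ the average of $N$ independent copies of a variable $W\geq0$ with $\E[W^q]=N^{q(q-1)s/2}$. For $1<q\leq2$ and independent centered variables $\xi_j$, one has $\E|\sum\xi_j|^q\leq2\sum\E|\xi_j|^q$ \cite{vonbahr}. Hence
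\begin{equation}
\E_0|\Lr-1|^q\leq2N^{1-q}\big(1+\E[W^q]\big).\label{eq:vbe}
\end{equation}
If $s<2$, we choose $q$ with $qs<2$. The right side then tends to $0$, so $R(S_N,s)\to1$. For $\kappa<2$, any $t>1$ with $\kappa t<2$ contradicts both implications. \hfill$\square$

In this example $t_c=2t_2$. For the matrices of fixed rank considered in \cite{cl-matrix}, $t_c=t_2$. Both ends of the interval $[t_2,2t_2]$ are therefore attained.

When $S$ is compact, the proof also exhibits a test. Let $\alpha=2/\kappa$, let $\mu$ minimize $D_\alpha(\cdot,\kappa t)$, and reject $\mathcal{H}_0$ when $\Lr_{\mu,\kappa t}>1$. By Markov's inequality, the probability of false alarm is at most $\Phi$ and the probability of missing $\x$ is at most $h(\x)$. By \eqref{eq:kkt} and \eqref{eq:general}, $h(\x)\leq\Phi\leq M(S,t)^{-(1-2/\kappa)}$ for every $\x\in S$.

\subsection{Proof of Theorem \ref{thm:prior}}

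If $\delta\nu\leq\mu$, then $\Lr_{\mu,t}\geq\delta\Lr_{\nu,t}$, so $r(\mu,t)\geq\delta\,r(\nu,t)$. The first inequality follows from \eqref{eq:classical}.

For the second one, assume first that $\mu$ has a compact support $K$. The priors $\nu$ with $\delta\nu\leq\mu$ form a convex and weakly compact set. On this set, $M(\cdot,t)$ attains its minimum $M_*=M_\delta(\mu,t)$ at some $\nu_*$. Define the continuous function and the compact set
\[
U(\x)=\int e^{t\langle\x,\x'\rangle}d\nu_*(\x'),\qquad A=\{\x\in K:U(\x)\geq M_*\}.
\]
Differentiating $M((1-\epsilon)\nu_*+\epsilon\nu,t)$ at $\epsilon=0$ shows that $\int U\,d\nu\geq M_*$ whenever $\delta\nu\leq\mu$. If we had $\mu(A^c)\geq\delta$, the prior $\nu=\mu(\cdot\,|\,A^c)$ would violate this inequality. Hence $\mu(A^c)<\delta$, and in particular $A$ is non-empty.

For any $\nu\in\mathcal{P}(A)$, \eqref{eq:bilinear} and the Cauchy-Schwarz inequality give
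\[
M_*\leq\int U\,d\nu=\E_0[\Lr_{\nu,t}\Lr_{\nu_*,t}]\leq\sqrt{M(\nu,t)\,M_*}.
\]
Thus $M(A,t)\geq M_*$. Using under the prior $\mu$ the tests designed for $A$, we obtain from Theorem \ref{thm:main}
\[
r(\mu,\kappa t)\leq\mu(A^c)+R(A,\kappa t)\leq\delta+M_*^{-(1-2/\kappa)}.
\]

For a general $\mu$, let $\mu_k$ be $\mu$ conditioned on the closed ball $B_k$ of radius $k$. Set $\delta_k=\delta/\mu(B_k)$, which is less than $1$ for large $k$. The condition $\delta_k\nu\leq\mu_k$ implies $\delta\nu\leq\mu$, so $M_{\delta_k}(\mu_k,t)\geq M_\delta(\mu,t)$. We apply the compact case to $(\mu_k,\delta_k)$ and let $k\to\infty$. Since $\mu_k\to\mu$ in total variation, $r(\mu_k,\kappa t)\to r(\mu,\kappa t)$. \hfill$\square$

\section{Consequences}

\subsection{Spiked matrices and tensors}

Let $\mathbf{X}_0$ be a complex tensor of any order $d\geq2$, any dimensions and any rank. Let the noise have i.i.d. $\mathcal{N}_c(0,1/n)$ entries. As in \cite{cl-matrix,cl-tensor}, the signal is $(\boldsymbol\Theta_1\otimes\cdots\otimes\boldsymbol\Theta_d)\mathbf{X}_0$ for unknown unitary matrices $\boldsymbol\Theta_i$. For independent Haar matrices $\boldsymbol\Theta_i$, set
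\[
\eta=\mathfrak{R}\big\langle(\boldsymbol\Theta_1\otimes\cdots\otimes\boldsymbol\Theta_d)\mathbf{X}_0,\mathbf{X}_0\big\rangle .
\]

\begin{cor}
The sum $R$ of the error probabilities of the likelihood ratio test satisfies, for all $0<c<1$,
\[
\frac1{1+\E[e^{2n\eta}]}\leq R\leq\big(\E[e^{cn\eta}]\big)^{-(1-c)} .
\]
In particular, if $\PP(\eta\geq x)\geq e^{-nI}$ for some $0\leq I<x$, then $R\leq\exp\big(-n(x-I)^2/(4x)\big)$.
\end{cor}
\begin{proof}
We multiply the data by $\sqrt{2n}$ and separate real and imaginary parts. This gives the setting of Lemma \ref{lem:orbit} at SNR $1$, with $M(S,t)=\E[e^{2nt\eta}]$. We apply \eqref{eq:classical} with $t=1$, and \eqref{eq:main} with $t=c/2$ and $\kappa=2/c$. For the last claim, we use $\E[e^{cn\eta}]\geq e^{n(cx-I)}$ with $c=(x+I)/(2x)$.
\end{proof}

For a spike of fixed rank and fixed shape, $\eta$ follows a large deviation principle with a rate function $I_\eta$, and \cite{cl-matrix,cl-tensor} deduce non-detectability from the inequality $I_\eta(x)>2x$ for $x>0$. The corollary shows that a single $x>0$ with $I_\eta(x)<x$ gives a consistent test.

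\subsection{Combinatorial testing}

In the framework of \cite{abdl}, $S$ consists of the indicator vectors of a family of subsets of $\{1,\ldots,N\}$. Then $M(S,t)$ is the minimum of $\E[e^{t|A\cap A'|}]$, where $A$ and $A'$ are independent members of the family with a common law. By Corollary \ref{cor:thresholds}, this quantity determines the critical amplitude $\sqrt{t_c}$ within a factor $\sqrt2$ for every sequence of families. The uniform law is optimal when a group of permutations acts transitively on the family, as for the copies of an arbitrary graph in the complete graph. For a hidden $k_1\times\cdots\times k_d$ subarray of an array of any shape, one gets $M(S,t)=\E[e^{tH_1\cdots H_d}]$, where the $H_i$ are the independent hypergeometric sizes of the intersections along each axis.

\subsection{Random translations of a Gaussian sequence}

Let $\mathbf{X}=(X_k)_{k\geq1}$ be a real random sequence with law $\mu$, and let $\mathbf{Z}$ be an independent standard Gaussian sequence. The absolute continuity of $\mathbf{X}+\mathbf{Z}$ with respect to $\mathbf{Z}$ amounts to the existence of a subcritical Gaussian multiplicative chaos with kernel $\sum_kx_kx_k'$ \cite{shamov}. For logarithmic kernels, Kahane's theory \cite{kahane} relates this property to energy integrals. For general kernels, Shamov \cite{shamov} shows that it forces the kernel to have polynomial moments after an equivalent change of measure. We obtain exponential moments.

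\begin{cor}
Assume that the law of $\mathbf{X}+\mathbf{Z}$ is absolutely continuous with respect to the law of $\mathbf{Z}$. Then for each $0<t<1/2$ there is a probability measure $\nu$ equivalent to $\mu$ such that
\[
\sup_N\iint\exp\Big(t\sum_{k\leq N}x_kx_k'\Big)d\nu(\x)\,d\nu(\x')<\infty .
\]
This is false in general for each $t>1/2$.
\end{cor}
\begin{proof}
For a finite measure $\nu$, let $\|\nu\|_N^2$ be the above double integral, and let $\|\nu\|=\sup_N\|\nu\|_N$. By \eqref{eq:bilinear}, $\|\nu\|_N$ is the $L^2$ norm of the likelihood ratio of the first $N$ coordinates. It is therefore convex in $\nu$. It is non-decreasing in $N$ because these ratios form a martingale.

Let $\mu(A)>0$ and $\mu'=\mu(\cdot\,|\,A)$. Absolute continuity still holds under $\mu'$. Hence the Bayes risks at SNR $1$ based on the first $N$ coordinates are bounded below by some $r_0\in(0,1]$. We apply Theorem \ref{thm:prior} with $\kappa=1/t$ and $\delta=r_0/2$. It provides probability densities $w_N\leq2/r_0$ with $\|w_N\mu'\|_N\leq C$, where $C$ does not depend on $N$. Let $w$ be a weak limit point of $(w_N)$ in $L^2(\mu')$; it is a probability density. For fixed $k$, the set $\{v\geq0:\|v\mu'\|_k\leq C\}$ is convex, and closed by Fatou's lemma. It is thus weakly closed, and it contains $w_N$ for $N\geq k$. Hence $\|w\mu'\|\leq C$.

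So every set of positive measure carries a probability measure $\nu'\ll\mu$ with $\|\nu'\|<\infty$. Choose a countable family $(\nu_i)$ of such measures for which $\bigcup_i\{d\nu_i/d\mu>0\}$ has maximal $\mu$-measure. This measure must be $1$. Then $\nu=\sum_ic_i\nu_i$ is suitable, provided $c_i>0$, $\sum c_i=1$ and $\sum c_i\|\nu_i\|<\infty$.

For $t>1/2$, index the coordinates by the edges of the infinite binary tree, and let $\mathbf{X}$ be $\sigma$ times the indicator of a uniform ray. Absolute continuity holds for $\sigma^2<2\log2$ \cite{kp}. Two independent rays with a common law share their first $k$ edges with probability at least $2^{-k}$. The supremum is therefore infinite for every $\nu$ if $\sigma$ is chosen with $t\sigma^2>\log2$.
\end{proof}

\subsection{Capacity and cutoff rate}

Let $S\subset\R^N$ be a compact constellation, used on the channel $\mathbf{Y}=\sqrt t\,\x+\mathbf{Z}$. Its capacity and its cutoff rate are
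\[
C(t)=\max_{\mu\in\mathcal{P}(S)}I(\x;\mathbf{Y}),\qquad R_0(t)=-\log\min_{\mu\in\mathcal{P}(S)}\iint e^{-t\|\x-\x'\|^2/8}d\mu(\x)\,d\mu(\x').
\]
It is well known that $R_0\leq C$, and that the two curves are 3 dB apart as $t\to0$ \cite{gallager}. The gap is in fact never larger.

\begin{cor}
For every compact constellation and every $t>0$, $C(t)\leq R_0(2t)$.
\end{cor}
\begin{proof}
If $\|\x\|=a$ on $S$, then $C(t)=ta^2/2-D_1(S,t)$ and $R_0(2t)=ta^2/2-D_2(S,t/2)$. The claim is then \eqref{eq:renyi} with $\alpha=1$ and $\beta=2$. In general, take $a$ large and append to each $\x\in S$ the coordinate $\sqrt{a^2-\|\x\|^2}$. The new constellation has constant norm, and its capacity is at least $C(t)$. As $a\to\infty$, its pairwise distances converge uniformly to those of $S$, so its cutoff rate at SNR $2t$ converges to $R_0(2t)$.
\end{proof}

\appendix

We prove Theorem \ref{thm:poisson}. Assume first that $S$ is a finite subset of $(0,B]^N$. The likelihood ratio is
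\[
\Lr(\y)=\int\prod_jx_j^{y_j}e^{-tp_j(x_j-1)}\,d\mu(\x),\qquad\y\in\mathbb{N}^N .
\]
It satisfies $|\log\Lr(\y)|\leq C(1+\sum_jy_j)$, uniformly in $\mu$ and locally uniformly in $t$. This replaces \eqref{eq:domination}. The joint continuity of $D_\alpha$, the identity \eqref{eq:split} and Lemma \ref{lem:E2} hold with the same proofs. Only the term $E_1$ needs a new treatment.

Let $m_j(\y)=\Lr(\y+\mathbf e_j)/\Lr(\y)$. This is the posterior mean of $x_j$, so $0<m_j\leq B$. We have $\partial_t\Lr=-\Lr\sum_jp_j(m_j-1)$. For a function $F$ that does not depend on $t$, the Poisson law gives $\partial_t\E_0[F]=\sum_jp_j\E_0[F(\cdot+\mathbf e_j)-F]$. Therefore
\[
\partial_t\Phi=\sum_jp_j\,\E_0\big[\Lr^\alpha\big(m_j^\alpha-1-\alpha(m_j-1)\big)\big],
\]
that is
\begin{equation}
\Phi\,\partial_tD_\alpha(\mu,t)=\sum_jp_j\,\E_0\big[\Lr^\alpha d_\alpha(m_j)\big].\label{eq:dt-poisson}
\end{equation}

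Instead of \eqref{eq:lsi}, we use Wu's inequality \cite{wu}. With $\chi(v)=v\log v-v+1$, it states that for $F>0$
\[
\Ent_\x(F)\leq\sum_jtp_jx_j\,\E_\x\Big[F\,\chi\Big(\frac{F(\cdot+\mathbf e_j)}F\Big)\Big].
\]
We take $F=\Lr^{\alpha-1}$ and integrate with respect to $\mu$, using $\int x_j\E_\x[\,\cdot\,]\,d\mu(\x)=\E_0[\Lr m_j\,\cdot\,]$. A direct computation gives $b\,\chi(b^{\alpha-1})=(\alpha-1)^2\partial_\alpha d_\alpha(b)$. Hence
\begin{equation}
E_1\leq(\alpha-1)^2\,t\sum_jp_j\,\E_0\big[\Lr^\alpha\,(\partial_\alpha d_\alpha)(m_j)\big].\label{eq:E1-poisson}
\end{equation}

We claim that
\begin{equation}
\partial_\alpha d_\alpha(b)\leq d_\alpha(b)\,\partial_\alpha\log d_\alpha(B)\qquad\text{for }0<b\leq B.\label{eq:ratio}
\end{equation}
Both sides vanish for $b=1$. Otherwise, Taylor's formula gives $d_\alpha(b)=\alpha\int_1^b(b-v)v^{\alpha-2}dv>0$. It follows that
\[
\partial_\alpha\log d_\alpha(b)=\frac1\alpha+\E[\log V_b],
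\]
where $V_b$ has a density proportional to $|b-v|v^{\alpha-2}$ between $1$ and $b$. If $b<1$, then $\E[\log V_b]\leq0\leq\E[\log V_B]$. If $1<b\leq B$, the ratio of the densities of $V_b$ and $V_B$ is proportional to $(b-v)_+/(B-v)$, which is non-increasing on $(1,B)$. Then $V_b$ is stochastically smaller than $V_B$. This proves \eqref{eq:ratio}.

For an optimal prior we have $E_2=0$. Combining \eqref{eq:split}, \eqref{eq:dt-poisson}, \eqref{eq:E1-poisson} and \eqref{eq:ratio}, we obtain
\[
\partial_\alpha D_\alpha(\mu,t)\leq\big(\partial_\alpha\log d_\alpha(B)\big)\,t\,\partial_tD_\alpha(\mu,t).
\]
The argument of Section \ref{sec:envelope}, along the curve $t=s/d_\alpha(B)$, now shows that $\alpha\mapsto D_\alpha(S,s/d_\alpha(B))$ is non-increasing. Let $0<\alpha<1$ and $\kappa=d_2(B)/d_\alpha(B)$. As in \eqref{eq:general}, we conclude that
\[
r(\mu,\kappa t)\leq M(S,t)^{-(1-\alpha)}\qquad\text{for all }\mu\in\mathcal{P}(S).
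\]
Both sides are continuous in the positions of the points of $S$, so the inequality extends to finite subsets of $[0,B]^N$. A general $S$ is handled by the minimax theorem, since $M(S',t)\geq M(S,t)$ for each finite $S'\subset S$. As $\alpha$ runs over $(0,1)$, $\kappa$ takes all the values in $(\kappa_B,\infty)$, which gives the two implications.

It remains to check the optimality of $\kappa_B=d_2(B)/d_1(B)$. Take $p_j=\log N$ and $S_N=\{\mathbf 1+(B-1)\mathbf e_j:1\leq j\leq N\}$. The uniform prior is optimal, by the argument of Lemma \ref{lem:orbit}. Then $M(S_N,t)=1+(N^{td_2(B)}-1)/N$, which diverges for $t>1/d_2(B)$. At sample size $s$, \eqref{eq:vbe} holds with $\E[W^q]=N^{(q-1)sd_q(B)}$. Taking $q$ close to $1$ shows that $R(S_N,s)\to1$ for $s<1/d_1(B)$. For $\kappa<\kappa_B$, both conditions are met by some $t$ and $s=\kappa t$. \hfill$\square$

\end{document}
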